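# Classical Kicked Tops as Universal Local Algorithms on Large-Girth Graphs and Lattices

Claude

*Autonomous unpublished manuscript*

## Abstract

The Variational Iterative Rotation Algorithm (VIRAL) drives interacting classical tops with two global pulses, starting from one random sign per top. We determine what this dynamics can compute when the couplings are integers with bounded absolute row sums. For Max-Cut on large-girth regular graphs of any degree $d\ge3$, VIRAL with unrestricted angles and depth $r+O(\sqrt r)$ comes within $e^{-\sqrt r}$ of the best classical local algorithm of radius $r$. The comparison is with all such algorithms if the signs are biased, and with the spin-flip odd ones if they are fair. With bounded angles, and under inverse-polynomial noise, VIRAL reproduces the correlations of any gauge-covariant local algorithm with finitely many states per site, such as simulated annealing. On random regular graphs and periodic lattices the required depth is polynomial in the system size and the running time. On lattices with nonzero couplings, one size-independent schedule reaches the ground-state energy density to any prescribed accuracy. Finally, we characterize exactly the local transformations that the tops can approximate, in terms of a signed version of color refinement.

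## 1. Introduction

The Quantum Approximate Optimization Algorithm (QAOA) [1] alternates an Ising evolution with a transverse rotation. Replacing its qubits by classical tops gives a mean-field algorithm [2], which Morone, Kent and Sels [3] made fully variational under the name VIRAL. Their trained schedules outperform the QAOA on the Sherrington-Kirkpatrick model and on cubic graphs, and they attribute this to the layered rotation structure. Morone, Rawat and Sels [4] then used VIRAL to raise the best lower bound for Max-Cut on large-girth cubic graphs to $0.9127$, with high statistical confidence. They left its infinite-depth value open. VIRAL is one of several local algorithms that have been compared with the QAOA [5–7], and it appears to be a very restricted one. Its dynamics is reversible, it has no feedback and no fresh randomness, and its rotation angles are linear in the local field. It has not been known whether these restrictions cost anything. For the QAOA, optimality at large depth has been obtained in the fully connected limit [8], but that result does not address graphs of fixed degree.

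Here we show that on large-girth regular graphs and on lattices the restrictions cost nothing at large depth, apart from a spin-flip symmetry that biased signs remove in the case of Max-Cut. Theorem 1 shows that optimized VIRAL matches the best local algorithm for Max-Cut almost layer for layer. Theorem 2 gives a simulation of local algorithms that uses bounded angles and tolerates noise. Theorem 3 describes the expressive power of the tops on all bounded-degree instances with integer couplings.

Globally driven quantum systems are known to be universal on suitably chosen interaction patterns [9–11]. In our setting the interaction pattern is the input, and one schedule must serve every instance. Several of our tools are borrowed. Incommensurate frequencies were used for global control in [9]. Color refinement and random identifiers are standard in the theory of graph neural networks [12,13]. Fourier synthesis of pulses comes from magnetic resonance [14], and the reversible programming techniques come from [15].

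## 2. The computational power of VIRAL

An *instance* is a symmetric $N\times N$ integer matrix $J$ with zero diagonal and $\sum_j|J_{ij}|\le\Delta$ for all $i$. Its graph has an edge wherever $J_{ij}\ne0$, and its cost is $H(\sigma)=\sum_{i<j}J_{ij}\sigma_i\sigma_j$. We write $\mathsf B(i,r)$ for the ball of radius $r$ around $i$. Constants $C,c>0$ depend only on $\Delta$, and on the bias when there is one. They may change from line to line.

The top $\mathbf s_i=(x_i,y_i,z_i)$ starts at $(\cos\epsilon_i\alpha,0,\sin\epsilon_i\alpha)$. The *seeds* $\epsilon_i=\pm1$ are independent, and fair unless stated otherwise. Layer $n$ acts by

$$\mathbf s_i\mapsto R_x(\beta_n)R_z(\gamma_nh_i)\,\mathbf s_i,\qquad h=Jz. \tag{1}$$

After $p$ layers the output is $\sigma_i=\operatorname{sign}z_i$, with ties broken by the sign of $\epsilon_i$. A *schedule* is the list $(\alpha,\gamma_1,\beta_1,\dots,\gamma_p,\beta_p)$. A layer or schedule is *bounded* if $|\gamma_n|\le1$ and $|\beta_n|\le\pi$.

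### 2.1 Max-Cut on large-girth graphs

Give the vertices of the $d$-regular tree independent labels $\omega_i$, uniform on $[-1,1]$. A *rule of radius $r$* is a measurable, isomorphism-invariant function from labeled $r$-balls to $\pm1$, applied at every vertex. It is *odd* if negating all labels negates the output. Let $\mathrm{OPT}(r)$ be the supremum, over rules of radius $r$, of the probability that an edge is cut. Let $\mathrm{OPT}_{\rm odd}(r)$ be the supremum over odd rules.

Let $\mathrm{VIR}_b(p)$ be the same supremum over depth-$p$ schedules with arbitrary real angles, where $J$ is the adjacency matrix and the seeds have mean $b$. The tree value of a schedule is its expected cut fraction on every $d$-regular graph of girth above $2p+2$. It is also its limiting expected cut fraction on random $d$-regular graphs.

**Theorem 1.** *Let $d\ge3$, $r\ge1$, $0<\eta<1/2$ and $p\ge r+C(\sqrt r+\log(1/\eta))$. Then*

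$$\mathrm{OPT}_{\rm odd}(r)-\eta\le \mathrm{VIR}_0(p)\le \mathrm{OPT}_{\rm odd}(p),$$

*and, for each fixed bias $0<b<1$,*

$$\mathrm{OPT}(r)-\eta\le \mathrm{VIR}_b(p)\le \mathrm{OPT}(p).$$

The proof is in Sec. S4. The infinite-depth value of optimized VIRAL therefore equals the optimum over local algorithms, or over odd ones for fair seeds. Taking $\eta=e^{-\sqrt r}$ also compares the rates. If either curve approaches the common limit as a power of the depth, the other does so with the same exponent and prefactor. The angles in the proof are very large. Splitting them into bounded layers preserves the limit but loses the bound on the depth.

Every guarantee for a local algorithm now transfers to the tops. For example, Theorem 1.7 of [16] gives local rules with cut fraction $\frac12+(P_*-o_d(1))/\sqrt d$, where $P_*$ is the Parisi constant. It assumes that the zero-temperature Parisi minimizer is strictly increasing, which is proved in [17]. With biased seeds VIRAL attains this value, which is the maximum cut of random regular graphs to that order [18].

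### 2.2 Simulation with bounded angles

A *local algorithm with $T$ rounds and $K\ge2$ states* gives each vertex a label $\omega_i$ as above and a state $w_i\in\mathbb Z_K$, initially zero. Round $t$ applies a measurable update

$$w_i\mapsto f_t\big(\omega_i,w_i,\{(J_{ij},\omega_j,w_j)\}_{j\sim i}\big). \tag{2}$$

A fixed function of the final state gives the output $\pm1$. The labels supply unlimited randomness and do not count as memory. Parallel simulated annealing is an example with $K=2$. It starts from random spins, and in each round the vertices whose fresh random priority exceeds those of their neighbors make a Metropolis move.

We compare VIRAL with the *gauge average* of an algorithm $\mathcal A$. Draw independent fair signs $\tau_i$, run $\mathcal A$ on the couplings $\tilde J_{ij}=\tau_iJ_{ij}\tau_j$ to obtain $\tilde\sigma$, and set $\sigma_i^{\mathcal A}=\tau_i\tilde\sigma_i$. An algorithm is *gauge covariant* if this leaves its output law unchanged, as it does for simulated annealing. If the couplings are independent and symmetric, gauge averaging preserves the mean energy of any algorithm.

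The seeds must distinguish the vertices. For an odd integer $q\ge3$ and $k\ge1$, define the *name* of $i$ as

$$\xi_i=\big((J\epsilon)_i,(J^2\epsilon)_i,\dots,(J^k\epsilon)_i\big)\bmod q .$$

An instance is *$(q,k,\rho)$-separated* if each of the events $\xi_i=a$, $\xi_i=\xi_j$ and $\xi_i=-\xi_j$ has probability at most $\rho$, for all $a$ and all $i\ne j$. In this subsection we also allow seeds uniform on $\{\pm1,\dots,\pm Q\}$ with $Q\le q$. The original algorithm has $Q=1$.

**Theorem 2.** *Fix a local algorithm $\mathcal A$ with $T$ rounds and $K$ states, parameters $q,k$, an integer $B\ge1$ and $0<\eta<1/2$. There is a bounded schedule of depth at most*

$$p_*=\big(q^kK^{\log_2(8T)}/\eta\big)^C$$

*with the following property. For every $(q,k,c\eta^2/B^4)$-separated instance, and every vertex set $A$ whose $(26T^2+k)$-neighborhood has at most $B$ vertices,*

$$\Big|\mathbb E\prod_{i\in A}\sigma_i-\mathbb E\prod_{i\in A}\sigma_i^{\mathcal A}\Big|\le\eta. \tag{3}$$

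*With probability at least $1-\eta$, all tops in $A$ end with $|z_i|\ge1-\eta$. Both conclusions persist if every top is displaced arbitrarily by at most $1/p_*$ after each layer.*

The proof is in Sec. S5. The separation hypothesis is verified in Sec. S3, and the following corollaries are deduced in Sec. S6. A *lattice instance* is one whose graph is the full nearest-neighbor torus $\mathbb Z_L^D$.

**Corollary 1.** *Fix $\Delta$ and $K$, and let $\mathcal A$ have $T$ rounds and $K$ states. For each class of $N$-vertex instances below, one bounded schedule of depth polynomial in $NT/\eta$ satisfies Eq. (3) for every instance in the class and every $A$.*

1. *Instances of minimum degree at least three with at most one cycle in each ball of radius $C\sqrt{\log(N/\eta)}$, using $Q=1$.*
2. *Lattice instances with $L\ge C\log(N/\eta)$, using $Q=1$.*
3. *Instances with no zero row and no two rows equal up to sign, using $Q$ polynomial in $N/\eta$.*

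For $\eta\ge1/N$, the first class contains a random $d$-regular graph with probability tending to one. Indeed, with high probability all its balls of radius $\frac15\log_{d-1}N$ contain at most one cycle [19].

**Corollary 2.** *For every $D$, $\Delta$ and $\eta>0$ there is a bounded schedule, using $Q=1$, such that*

$$\mathbb E\,H(\sigma)\le\min H+\eta N$$

*on every lattice instance with sufficiently large $L$.*

This includes every realization of the $\pm J$ Edwards-Anderson model, in any dimension.

## 3. Equivalence to signed color refinement

Some separation hypothesis is necessary. Two tops joined by an isolated edge move identically if their seeds agree, so that edge is not cut. We now describe all obstructions of this kind for seeds $\pm1$.

Put $m_0(i)=0$ and define recursively

$$\chi_t(i)=(\epsilon_i,m_t(i)),\qquad m_{t+1}(i)=\sum_jJ_{ij}\,[\chi_t(j)]. \tag{4}$$

We call $\chi_t(i)$ the *color* of $i$, and set $-(\epsilon,m)=(-\epsilon,-m)$. The sum in Eq. (4) is a formal integer combination of symbols $[\chi]$, subject only to $[-\chi]=-[\chi]$. Let $\mathcal M_t$ be the finite set of values of $m_t(i)$ over all instances, vertices and seeds. It contains $0$ and is closed under negation.

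Write $\Pi=R_x(\pi)$. A *rotation rule of range $t$* is a map $R:\mathcal M_t\to SO(3)$ such that $R(-m)=\Pi R(m)\Pi$ and $R(0)$ is a rotation about the $x$-axis.

**Theorem 3.** *Fix $\Delta$ and $0<\alpha<\pi/2$.*

*(a) Every depth-$p$ schedule acts as $\mathbf s_i(p)=R(m_p(i))\,\mathbf s_i(0)$ for some rotation rule $R$ of range $p$.*

*(b) For every rotation rule $R$, of any range $t$, and every $\eta>0$, some bounded schedule satisfies*

$$|\mathbf s_i(p)-R(m_t(i))\,\mathbf s_i(0)|\le\eta$$

*simultaneously for all instances, all seeds and all vertices.*

The proof is in Sec. S2.

### 3.1 Nonlinear pulses

Theorems 2 and 3 rest on the fact that the linear angle $\gamma h_i$ in Eq. (1) can be replaced by an arbitrary odd function of $h_i$, as long as the fields lie near a finite set. We use the norm $\|\mathbf s\|=\max_i|\mathbf s_i|$.

**Lemma 1.** *Let $0<\kappa\le1/6$ and $0<\zeta\le\kappa/\Delta$. Let $\mathcal H\subset[-\Delta,\Delta]$ be a symmetric set whose points are at least $6\kappa$ apart, and let $\theta:\mathcal H\to[-\pi,\pi]$ be odd. There is a sequence of at most $\zeta^{-C}$ bounded layers with the following property. On any instance, if $|h_i-a_i|\le\kappa$ with $a_i\in\mathcal H$ for all $i$, the sequence sends $\mathbf s$ to within $\zeta$ of $\big(R_z(\theta(a_i))\mathbf s_i\big)_i$. This remains true under displacements of size $\zeta^C$ after each layer.*

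The proof, in Sec. S1, synthesizes a Hamiltonian that depends on the fields through a function $g$ with a plateau around each point of $\mathcal H$. The reaction of a top on its neighbors involves only derivatives of $g$, so it vanishes on the plateaus. Each top then rotates rigidly, and errors add up without being amplified. This is why the overhead in Theorem 2 is polynomial.

## 4. Conclusion

On large-girth regular graphs, two global pulses and one biased bit per site are as powerful for Max-Cut as any classical local algorithm. A quantum circuit of depth $r$ that beats $\mathrm{VIR}_b(p)$ by more than $\eta$, with $b>0$ and $p$ as in Theorem 1, therefore beats every classical rule of radius $r$. Local feedback and injected noise, two extensions suggested in [3], cannot raise the infinite-depth value with biased seeds.

We have not evaluated this common limit, nor compared it with that of the QAOA. Theorem 1 shows that optimized VIRAL with fair seeds reaches the upper bound $0.92386$ on cubic graphs, as the extrapolation in [3] suggests, if and only if odd local algorithms do. Our schedules are also very different from the smooth ones found by backpropagation, and our polynomial exponents are large. Whether smooth schedules attain the same limit remains open.

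# Supplementary Material

## S1. Synthesis of a nonlinear pulse

We prove Lemma 1. A Hamiltonian $G$ generates the vector field $v_G(\mathbf s)_i=\nabla_iG\times\mathbf s_i$. Let $Z_t$ be the map $\mathbf s_i\mapsto R_z(th_i)\mathbf s_i$, and let $X_\beta$ be the kick. These are the flows of $\frac12z\cdot Jz$ and of $\mathcal X=\sum_ix_i$, so they are canonical. Hence, for any composition $U$ of them, the time-$\lambda$ flow of $\mathcal X\circ U$ is $U^{-1}X_\lambda U$, which is again a pulse sequence.

**The target Hamiltonian.** Fix an even smooth function $\varphi$, supported in $(-3,3)$ and equal to one on $[-2,2]$. Set

$$g(h)=\sum_{a\in\mathcal H}\theta(a)\,\varphi\big((h-a)/\kappa\big)$$

on $[-2\Delta,2\Delta]$, and extend it periodically. This function is odd, so $g(h)=\sum_{l\ge1}\hat g_l\sin t_lh$ with $t_l=\pi l/(2\Delta)$. Since $\|g\|_{C^5}\le C\kappa^{-5}$, we have $|\hat g_l|\le C\kappa^{-5}l^{-5}$. The partial sum $g_n$ thus satisfies

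$$\|g_n\|_{C^3}\le C\kappa^{-5},\qquad \|g-g_n\|_{C^2}\le C\kappa^{-5}n^{-2}.$$

For a function $f$, define $Y_f=\sum_iy_if(h_i)$ and

$$G_f=-\partial_\beta(Y_f\circ X_\beta)\big|_{\beta=0}=\sum_iz_if(h_i)-\sum_iy_i(Jy)_if'(h_i).$$

If $|h_i-a_i|\le2\kappa$ for all $i$, then $g'(h_i)=g''(h_i)=0$, and so

$$v_{G_g}(\mathbf s)_i=\theta(a_i)\,\hat z\times\mathbf s_i. \tag{S1}$$

**Approximation by available flows.** Put $\tilde G=n\,(Y_{g_n}-Y_{g_n}\circ X_{1/n})$. The bound on the row sums of $J$ gives

$$\|v_{G_f}\|\le C\|f\|_{C^2},\qquad \|\partial_\beta^2v_{Y_f\circ X_\beta}\|\le C\|f\|_{C^3},$$

uniformly in $N$. By Taylor's formula,

$$\|v_{\tilde G}-v_{G_g}\|\le C\kappa^{-5}/n. \tag{S2}$$

Next, $\mathcal X\circ Z_t=\sum_i(x_i\cos th_i-y_i\sin th_i)$, so

$$\sum_iy_i\sin th_i=\tfrac12(\mathcal X\circ Z_{-t}-\mathcal X\circ Z_t).$$

Therefore $\tilde G$ is a sum of $4n$ terms $\lambda\,\mathcal X\circ U$, where $|\lambda|=n|\hat g_l|/2$ and $U$ is $Z_{\pm t_l}$ or $Z_{\pm t_l}X_{1/n}$. On the product of unit balls, the vector field of such a term has norm and Lipschitz constant at most $Cn|\hat g_l|l^2$. These bounds sum to at most $\Lambda=Cn\kappa^{-5}$.

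A *sweep* runs each of the $4n$ flows for time $1/M$, where $M\ge\Lambda$. It uses at most $Cn^2$ bounded layers. During a sweep the configuration moves by at most $\Lambda/M$. The sweep therefore sends $\mathbf s$ to $\mathbf s+v_{\tilde G}(\mathbf s)/M$, up to an error $\Lambda^2/M^2$.

**Accumulation of errors.** Suppose all fields are within $2\kappa$ of the $a_i$. By Eqs. (S1) and (S2), a sweep differs from the rigid rotation $\mathbf s_i\mapsto R_z(\theta(a_i)/M)\mathbf s_i$ by at most

$$C\big(\kappa^{-5}/(nM)+\Lambda^2/M^2\big).$$

Now allow a displacement $\nu$ after each layer. Any final portion of a sequence $U^{-1}X_{\lambda/M}U$ has Lipschitz constant at most $Cn^2$. The remaining flows of the sweep together have Lipschitz constant at most $e^{\Lambda/M}\le e$. Noise thus adds at most $Cn^4\nu$ per sweep.

The rigid rotation is an isometry and preserves every field. The errors of $M$ sweeps therefore add, to at most

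$$C\big(\kappa^{-5}/n+\Lambda^2/M+Mn^4\nu\big),$$

provided that the fields stay within $2\kappa$ of the $a_i$. Choose $n=\lceil C\kappa^{-5}/\zeta\rceil$, then $M=\lceil C\Lambda^2/\zeta\rceil$, and $\nu\le c\zeta/(Mn^4)$. The total is then at most $\zeta$. Since $\Delta\zeta\le\kappa$, the proviso holds before each sweep by induction. Finally $\kappa\ge\zeta$, so $n$, $M$ and the inverse noise threshold are at most $\zeta^{-C}$. ∎

## S2. The reachable transformations

We prove Theorem 3. There is an odd projection $m\mapsto m^\downarrow$ from $\mathcal M_{t+1}$ to $\mathcal M_t$ with $m_{t+1}(i)^\downarrow=m_t(i)$. It is zero for $t=0$, and at higher levels it is the linear extension of $[(\epsilon,m)]\mapsto[(\epsilon,m^\downarrow)]$. In particular, each color determines all earlier ones.

**Part (a).** Suppose the current state is given by a rule $R$ of range $t$. Negating a seed applies $\Pi$ to the initial top. Hence $z_j=z(\chi_t(j))$ for an odd function $z$. It follows that $h_i=h(m_{t+1}(i))$, where $h$ is the linear extension of $[\chi]\mapsto z(\chi)$. The next layer produces

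$$R'(m)=R_x(\beta)R_z(\gamma h(m))R(m^\downarrow).$$

This is a rule of range $t+1$, because $h$ is odd and $\Pi R_z(\theta)\Pi=R_z(-\theta)$. The argument holds for every real $\alpha$.

**Part (b).** We use induction on the range. A rule of range zero is a kick. Given a rule $R$ of range $t$ and three odd functions $\theta_1,\theta_2,\theta_3$ on $\mathcal M_{t+1}$, consider

$$R'(m)=R_x(\tfrac\pi2)R_z(\theta_3(m))\,R_x(\tfrac\pi2)R_z(\theta_2(m))\,R_x(\tfrac\pi2)R_z(\theta_1(m))\,R(m^\downarrow). \tag{S3}$$

Every rule of range $t+1$ has this form. Indeed, choose $R(0)$ to match the value at zero, and use Euler angles for one element of each pair $\pm m\ne0$. The parameters $(R,\theta_1,\theta_2,\theta_3)$ form a connected real-analytic manifold. It suffices to approximate Eq. (S3) for a dense set of them.

Just before each of the three $z$-rotations, the field at $i$ is an odd function $h(m_{t+2}(i))$, analytic in the parameters. We claim that, for parameters in a dense set,

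$$h(m)=h(m')\quad\Longrightarrow\quad m^\downarrow=m'^\downarrow\qquad(m,m'\in\mathcal M_{t+2}). \tag{S4}$$

There are finitely many pairs. So it is enough to show that $h(m)-h(m')$ is not identically zero when $m^\downarrow\ne m'^\downarrow$.

Set all $\theta_a=0$. The state is then given by a rule $\tilde R$ of range $t$, which is arbitrary because $R$ is. The difference $h(m)-h(m')$ becomes a nontrivial linear combination of the functions

$$\sin\alpha\,\tilde R_{zz}(0),\qquad \cos\alpha\,\tilde R_{zx}(u)\pm\sin\alpha\,\tilde R_{zz}(u),$$

where $u$ runs over one element of each nonzero pair in $\mathcal M_t$. The matrix entries appearing here are nonzero and mutually orthogonal under the product Haar measure. Since $\sin\alpha\cos\alpha\ne0$, the displayed functions are linearly independent. This proves the claim.

When Eq. (S4) holds, $\theta_a(m_{t+1}(i))$ is an odd function of the current field, whose values lie in a fixed finite symmetric set. Reduce the angles to $[-\pi,\pi]$, and choose $\kappa$ below one sixth of the gaps of the three sets. Prepare $R$ by the induction hypothesis, and apply Lemma 1 three times with the kicks of Eq. (S3). If each of these four steps has accuracy $\min(\eta,\kappa/\Delta)/4$, the lemma applies each time and the total error is at most $\eta$. ∎

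## S3. Separation of names

**Lemma 2.** *An instance is $(q,k,\rho)$-separated in each of the following cases.*

*(a) The minimum degree is at least three, every ball of radius $3k+1$ contains at most one cycle, $Q=1$, $q=2\Delta^k+1$ and $\rho=2^{-k(k-1)/4}$. For biased seeds the same holds with $\rho$ multiplied by $C^k$.*

*(b) It is a lattice instance with $L>6k$, $Q=1$, $q$ is an odd prime larger than $\Delta$, and $\rho=2^{-k}$.*

*(c) No row is zero, no two rows are equal up to sign, $k=1$, $q=2\Delta Q+1$ and $\rho=1/(2Q)$.*

*Proof.* In (a) and (c), $q$ is large enough that congruences between names are equalities of integers. In (c), each event in question prescribes the value of a nonzero linear form in the seeds. It therefore has probability at most $1/(2Q)$.

For (a) and (b) we find sets $S_1,\dots,S_k$ with the following properties. Each $v\in S_t$ is at distance $t$ from $i$, along a unique shortest path, and at distance greater than $t$ from $j$. The $t$-th component of $\xi_i\mp\xi_j$ then involves every seed in $S_t$ with a nonzero coefficient, and no seed in a later set. We condition on all seeds outside these sets, and reveal $S_1,S_2,\dots$ in order. The event $\xi_i=a$ is treated in the same way, with $j$ omitted.

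In (b), take $S_t=\{i+te\}$ for a lattice direction $e$. If $\operatorname{dist}(i,j)>2k$, any direction works. Otherwise choose $e$ pointing away from $j$ in a coordinate where $i$ and $j$ differ. The coefficient is a product of couplings, so it is nonzero modulo $q$. Each of the $k$ equations has conditional probability at most $1/2$.

In (a), consider the subgraph induced on $\mathsf B(i,k)\cup\mathsf B(j,k)$. Each of its components has at most one cycle. After exchanging $i$ and $j$ if necessary, we may assume that $j$ lies on a cycle of this subgraph whenever $i$ does.

There is then a bridge at $i$ whose far side contains neither $j$ nor a cycle. If $i$ lies on no cycle, at most two of its edges fail this requirement. If $i$ lies on a cycle, any edge off that cycle works. Let $S_t$ consist of the vertices on the far side at distance $t$ from $i$. Then $|S_t|\ge2^{t-1}$.

By the Erdős-Littlewood-Offord inequality, a sum of $n$ fair signs with nonzero coefficients takes any given value with probability at most $n^{-1/2}$. For biased signs the bound is $Cn^{-1/2}$ [20]. Multiplying over $t$ proves (a). ∎

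We call the names *good* on a set $U$ if they are nonzero and pairwise distinct up to sign there. On a separated instance this fails with probability at most $|U|^2\rho$.

## S4. Matching local algorithms layer for layer

We prove Theorem 1, with $\Delta=d$. The upper bounds hold because a depth-$p$ schedule is a rule of radius $p$ with seeds obtained by thresholding the labels. For fair seeds this rule is odd. The lower bounds take three steps.

### S4.1 One layer can broadcast any odd function of the color

Begin with an extra kick $\beta_0$. By the argument for Theorem 3(a), the top after $t$ further layers is a function $\mathbf s_t(\chi)$ of its color $\chi\in\{\pm1\}\times\mathcal M_t$. This function is analytic in the angles.

**Lemma 3.** *For almost every choice of angles, the numbers $z_t(\chi)$, taken over one element of each pair $\pm\chi$, are linearly independent over $\mathbb Q$.*

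*Proof.* It suffices to show that no nontrivial integer combination vanishes identically. For $t=0$ there is only one number, $\sin\alpha\cos\beta_0$.

Assume the claim at level $t$. At level $t+1$, take as representatives $(+,0)$ and $(\pm,m)$, with $m$ running over one element of each nonzero pair. For almost all earlier angles, the corresponding fields $|h(m)|$ are distinct and nonzero. With last angles $\gamma$ and $\beta=\pi/2$,

$$z_{t+1}(\epsilon,m)=x_t(\epsilon,m^\downarrow)\sin\gamma h(m)+y_t(\epsilon,m^\downarrow)\cos\gamma h(m).$$

Suppose that a combination with coefficients $n_0$ and $n_\pm(m)$ vanishes identically. Comparing frequencies in $\gamma$ shows that $n_0\,y_t(+,0)=0$. It also shows that the $x$ and $y$ components of

$$n_+(m)\,\mathbf s_t(+,m^\downarrow)+n_-(m)\,\mathbf s_t(-,m^\downarrow)$$

vanish. By continuity these identities hold for all earlier angles. Take $\alpha=\pi/4$, $\beta_0=\pi/2$ and all other earlier angles zero. Then $\mathbf s_t(\epsilon,\cdot)=(1,-\epsilon,0)/\sqrt2$, which forces all coefficients to vanish. ∎

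Call a list of angles *generic* if the conclusion of Lemma 3 holds for it and for almost every continuation of each finite length. By Fubini's theorem, almost every list is generic. So is almost every one-layer extension of a generic list.

Fix $t_0$ and an odd real function $a$ of the color $\chi_{t_0}$. Consider a generic list with $t\ge t_0$ layers, and regard $a$ as a function of $\chi_t$. By Kronecker's theorem, there is a nonempty open set of $\gamma$ for which all the $\gamma z_t(\chi)$ are as close as we wish to $a(\chi)$ modulo $2\pi$. Since $J$ is an integer matrix, one layer approximates

$$\mathbf s_i\mapsto R_x(\beta)\,R_z\Big(\sum_jJ_{ij}\,a(\chi_{t_0}(j))\Big)\mathbf s_i \tag{S5}$$

for any prescribed $\beta$. The extended list can be kept generic.

Start with a generic list of $t_0$ layers whose angles, including $\alpha$ and $\beta_0$, are so small that all tops stay close to $\hat x$. Rotations are isometries, so the subsequent errors add. We can thus apply any fixed sequence of maps (S5) to the state $\mathbf s_i=\hat x$, to arbitrary accuracy and at one layer per map. Conjugating by a kick of $\pi/2$ gives the same operation about the $y$-axis.

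### S4.2 Colors reveal the neighborhood

Take $q=2d^k+1$, so that names are integer vectors. By induction from Eq. (4), $(J^t\epsilon)_v$ is an odd function of $\chi_t(v)$. Hence $\xi_v$ is an odd function of $\chi_t(v)$ for every $t\ge k$.

Suppose $t\ge k$ and the neighbors of $v$ have good names. Then no terms cancel or merge in $m_{t+1}(v)=\sum_{u\sim v}[\chi_t(u)]$. So $\chi_{t+1}(v)$ determines the set of colors $\chi_t(u)$ of its neighbors.

Set $t_0=k+r+5$. Call a color *readable* if it occurs as $\chi_{t_0}(j)$ on the tree with good names on $\mathsf B(j,r+5)$. We can descend from $j$, discarding at each step the neighbor that has the name of the parent. A readable color therefore determines this ball together with its names. The negative of a readable color is readable and gives the negated names.

### S4.3 Writing the answer into the tops

First let the seeds be fair, and fix an odd rule of radius $r$ with value at least $\mathrm{OPT}_{\rm odd}(r)-\eta/2$. Draw a random table as follows. Independently for each nonzero pair $\pm\xi$, choose a uniform label $\omega(\xi)=-\omega(-\xi)$ and $n$ uniform priorities, one for each of $n$ rounds. Let $\sigma_i^*$ be the output of the rule on the labels $\omega(\xi_v)$.

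A vertex $i$ is *active* in the first round in which its priority is strictly the largest in $\mathsf B(i,4)$. Its *helpers* $j(i)$ and $j'(i)$ are its neighbors with the largest and second largest first-round priorities. In each round define

$$a_{j(i)}=-\sigma_i^*\pi/4,\qquad a'_{j'(i)}=\sigma_i^*\pi\qquad(i\text{ active}),$$

and set all other values to zero. Both $a_j$ and $a'_j$ are odd functions of the named ball $\mathsf B(j,r+5)$. They therefore define odd functions of readable colors, which we extend by zero to the other colors.

Using Eq. (S5), rotate about $y$ by $Ja'$, about $z$ by $Ja$, about $y$ by $-Ja'$, and about $z$ by $-Ja$. Consider a vertex $v$ with good names on $\mathsf B(v,r+6)$. At most one active vertex $i$ lies within distance two of $v$. If $v$ is not active, it is adjacent to at most one helper, because the graph is a tree. Its four rotations then cancel. If $v=i$, put $\theta=-\sigma_i^*\pi/4$. The net rotation is

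$$R_z(-\theta)R_y(\pi)R_z(\theta)R_y(\pi)=R_z(-2\theta)=R_z(\sigma_i^*\pi/2).$$

This takes $\hat x$ to $\sigma_i^*\hat y$. After all rounds, a final kick of $\pi/2$ takes the top to $\sigma_i^*\hat z$.

Fix an edge, and let $U$ be its $(r+6)$-neighborhood, so that $|U|\le2d^{r+7}$. Given good names on $U$, the labels and priorities on $U$ are independent and uniform. Each endpoint is never active with probability at most $(1-d^{-5})^n$. By Lemma 2(a), the cut probability averaged over tables falls short of the value of the rule by at most

$$4d^{2r+14}\,C^k2^{-k(k-1)/4}+2(1-d^{-5})^n.$$

This is below $\eta/4$ for suitable $k=O(\sqrt r+\log(1/\eta))$ and $n=O(\log(1/\eta))$. Some table does at least as well as the average. Its schedule has depth $t_0+O(n)$, as required.

For bias $b>0$, start from an arbitrary rule of radius $r$ with value at least $\mathrm{OPT}(r)-\eta/2$. The recipe for $a$ and $a'$ need no longer be odd. We use it on readable colors whose root name has positive last component. We extend it oddly to their negatives, and by zero elsewhere.

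The analysis is unchanged provided that $(J^k\epsilon)_j>0$ at each of the $2d$ neighbors of the two endpoints. This variable has mean $bd^k$. Its variance is at most $(4(d-1))^k$, since the adjacency operator of the tree has norm $2\sqrt{d-1}$ [21]. By Chebyshev's inequality, the additional loss is at most

$$2d\,b^{-2}\big(4(d-1)/d^2\big)^k.$$

This is below $\eta/4$ once $k\ge C\log(1/\eta)$. ∎

## S5. Reduction to a register machine

We prove Theorem 2.

### S5.1 The machine and its pulse schedule

Each vertex holds integer registers $u^0,u^1,\dots$. Initially $u^0=\epsilon$ and all others are zero. An *instruction* is a simultaneous update

$$u_i^\ell\mapsto u_i^\ell+f\big(((Ju^{\ell'})_i)_{\ell'\ne\ell}\big),$$

where $\ell\ge1$ and $f$ is odd and integer valued. The program ends with a *readout* $o_i\in\{0,\pm1\}$, which is an odd function of all the $(Ju^\ell)_i$. Suppose $|u_i^\ell|\le M_\ell$ throughout, on all instances and for all seeds, with integers $M_\ell\ge1$. The *size* of the program is $S=\prod_\ell(2\Delta M_\ell+1)$.

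**Lemma 4.** *For a program with $n$ instructions and size $S$, some bounded schedule of depth at most $((n+1)S/\eta)^C$ ends with $|z_i-o_i|\le\eta$ for all instances, seeds and vertices. It tolerates displacements of size $((n+1)S/\eta)^{-C}$ after each layer.*

*Proof.* Pack the registers into one integer,

$$u=\sum_\ell D_\ell u^\ell,\qquad D_\ell=\prod_{\ell'<\ell}(2\Delta M_{\ell'}+1).$$

Then $|(Ju)_i|\le(S-1)/2$, and the numbers $(Ju^\ell)_i$ are the balanced mixed-radix digits of $(Ju)_i$. These digits are odd functions of $(Ju)_i$. We may truncate each $f$ to $|f|\le2M_\ell$ without changing the program.

Put $\delta=c\eta/((n+1)S^2)$. We represent the registers by $\mathbf s_i\approx(1,\delta u_i,\delta u_i)$. The tilt $\alpha=\sqrt2\delta$, followed by a kick of $-\pi/4$, prepares the initial state with error $O(\delta^2S^2)$. Below we use Lemma 1 with $\mathcal H=\delta\{-(S-1)/2,\dots,(S-1)/2\}$, $\kappa=\delta/6$ and $\zeta=\delta^2$.

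Consider an instruction that changes $u$ to $u'$. The angle $\theta_i=\delta(u_i'-u_i)$ is an odd function of $\delta(Ju)_i$, and

$$R_z(\theta_i)(1,\delta u_i,\delta u_i)=(1,\delta u_i',\delta u_i)+O(\delta^2S^2).$$

A kick of $\pi/2$ turns the reference state into $(1,-\delta u_i,\delta u_i')$. The instruction does not read the register that it changes. So $\theta_i$ is the same function of the new field $\delta(Ju')_i$. A second pulse with angles $-\theta_i$, followed by a kick of $-\pi/2$, gives $(1,\delta u_i',\delta u_i')$.

Rotations preserve the distance to the reference state. The accumulated error is therefore at most $C(n+1)\delta^2S^2$. For small $c$ this is below $\kappa/\Delta$, so Lemma 1 applies at every step.

For the readout, rotate about $z$ by $o_i\pi/2$ and kick by $\pi/2$. Every top was within $O(\delta S)$ of $\hat x$, so it ends with $|z_i-o_i|\le\eta$. The bounds on depth and noise follow from Lemma 1. ∎

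### S5.2 Making the algorithm reversible

Pad $\mathcal A$ with idle rounds to $2^m<2T$ rounds, and write $w(t)$ for its state after round $t$. Following Bennett [15], we use the state space $\mathcal W=\mathbb Z_K^{m+2}$, with an input slot, an output slot and $m$ scratch slots.

A routine of level $l$ takes a slot holding $w(t)$ and adds $w(t+2^l)$ to a target slot. At level zero this is a single update of the form (2), and its inverse has the same form. At level $l$ it makes three calls at level $l-1$. The first writes $w(t+2^{l-1})$ in scratch slot $l$, the second advances from that slot to the target, and the third undoes the first.

Thus $\mathcal A$ is computed by $3^m\le4T^2$ maps $\Psi$ on $\mathcal W$-valued states. Each $\Psi$ and its inverse is a one-round update.

### S5.3 Programming the machine

The first $k-1$ instructions write $u^t=Ju^{t-1}\bmod q$, using balanced residues. From then on, $\xi_i$ is an odd function of the fields of $u^0,\dots,u^{k-1}$.

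Write $\bar\xi$ for the pair $\pm\xi$. A *table* assigns to each nonzero pair a label $\omega(\bar\xi)$ and signs $\tau(\xi)=-\tau(-\xi)$. Fix a table, and put $\omega_i=\omega(\bar\xi_i)$, $\tau_i=\tau(\xi_i)$ and $\tilde J_{ij}=\tau_iJ_{ij}\tau_j$.

A *message* is either a pair $(\bar\xi,w)$ with $w\in\mathcal W$, or a name $\bar\xi$ together with a set of at most $\Delta$ such pairs. Let $\mathcal S$ be the set of messages. We choose positive integers $E(\mu)$, for $\mu\in\mathcal S$, that satisfy no nontrivial integer relation $\sum n_\mu E(\mu)=0$ with $\sum|n_\mu|\le2\Delta$. When they are chosen one at a time, each relation excludes at most one value. So we can take

$$E\le(2|\mathcal S|+1)^{2\Delta}+1\le(q^k|\mathcal W|)^C.$$

A register $u$ *holds* the messages $\mu_i$ if $u_i=\tau_iE(\mu_i)$. In that case

$$\tau_i(Ju)_i=\sum_j\tilde J_{ij}E(\mu_j).$$

Each message carries the name of its sender. If the names are good, this number therefore determines the list $\{(\tilde J_{ij},\mu_j)\}_{j\sim i}$.

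Each instruction below adds or subtracts $\tau_iE(\mu)$, where $\mu$ is computed from $\bar\xi_i$ and such lists. Negating all fields reverses $\tau_i$ and leaves the lists unchanged, so these instructions are odd. If $\xi_i=0$, or if the decoding fails, the increment is defined to be zero.

We use three work registers, called *old*, *new* and *echo*. One instruction writes $(\bar\xi_i,0)$ in *old*. Suppose *old* holds $(\bar\xi_i,w_i)$ and the other two are empty. A vertex cannot read its own registers, so it recovers its state from its neighbors:

1. Reading *old*, write in *echo* the message $(\bar\xi_i,\{(\bar\xi_j,w_j)\}_{j\sim i})$.
2. Reading *old* and *echo*, write $(\bar\xi_i,\Psi(w)_i)$ in *new*. The state $w_i$ is found under the name $\bar\xi_i$ in the echo of any neighbor. A neighbor exists because $\xi_i\ne0$.
3. Subtract the increment of step 1, which empties *echo*.

Repeat these three steps starting from *new*, using $\Psi^{-1}$ and subtracting the result from *old*. This empties *old*, and the two registers exchange roles. Each $\Psi$ thus costs six instructions. After the last one, a further echo allows the readout $o_i=\tau_i\tilde\sigma_i$, where $\tilde\sigma$ is the output of $\mathcal A$ on $\tilde J$ with labels $\omega_i$.

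Including the readout, there are $6\cdot3^m+3\le26T^2$ steps after the names have been computed. Let $U$ be the $26T^2$-neighborhood of $A$, and suppose that the names are good on $U$. Each step reads only neighboring registers, and it needs good names only within distance two. The first step needs only the vertex's own name. By induction, the registers after step $n$ are correct within distance $26T^2-n$ of $A$. Hence $o_i=\tau_i\tilde\sigma_i$ on $A$, whatever happens elsewhere.

For all instances and seeds, the name registers are bounded by $q$ and the work registers by $26T^2\max E$. Also $|\mathcal W|\le K^{\log_2(8T)}$. So the size and length of the program are at most $(q^kK^{\log_2(8T)})^C$. Lemma 4 now gives the depth and noise bounds of Theorem 2. The names fail to be good on $U$ with probability at most $B^2\rho\le\eta$, where $\rho=c\eta^2/B^4$. This proves the statement about $|z_i|$.

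### S5.4 One table serves all instances

Choose the entries of the table independently and uniformly. For a separated instance and an admissible set $A$, define

$$\Phi=\mathbb E_\epsilon\Big[\mathbf 1\{\text{names good on }U\}\prod_{i\in A}\tau_i\tilde\sigma_i\Big].$$

For every table, $\Phi$ is within $B^2\rho$ of $\mathbb E\prod_{i\in A}\sigma_i$. Given good names, the pairs $(\tau_i,\omega_i)$ on $U$ are independent and uniform. So the mean of $\Phi$ over tables is within $B^2\rho$ of $\mathbb E\prod_{i\in A}\sigma_i^{\mathcal A}$.

Let $P(\bar\xi)$ be the probability that the name $\bar\xi$ occurs in $U$. Changing the corresponding entry of the table changes $\Phi$ by at most $2P(\bar\xi)$. We have $P(\bar\xi)\le2B\rho$ and $\sum_{\bar\xi}P(\bar\xi)\le B$. The squares of these changes therefore sum to at most $8B^2\rho$. The bounded differences inequality [22] gives

$$\Pr\big(|\Phi-\mathbb E\Phi|>\eta/2\big)\le2\exp\Big(-\frac{\eta^2}{16B^2\rho}\Big)=2e^{-B^2/(16c)}.$$

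As a function of the table, $\Phi$ depends only on the weighted graph induced on the $(26T^2+k)$-neighborhood of $A$, with $A$ marked. There are at most $e^{CB^2}$ such marked graphs. For small $c$, a union bound gives one table for which all the deviations are at most $\eta/2$. With this table, the error in Eq. (3) is at most $\eta/2+2B^2\rho\le\eta$. ∎

## S6. Proofs of the corollaries

**Corollary 1.** Take $B=N$ in Theorem 2, so that every set $A$ is admissible. For the first class, use Lemma 2(a) with $k=O(\sqrt{\log(N/\eta)})$. For the second, use Lemma 2(b) with a fixed prime and $k=O(\log(N/\eta))$. For the third, use Lemma 2(c) with $Q=O(N^4/\eta^2)$. In each case $q^k\le(N/\eta)^C$. Finally, $K^{\log_2(8T)}=(8T)^{\log_2K}$ is polynomial in $T$. ∎

**Corollary 2.** We use a standard random clustering. Each vertex joins the cluster of the vertex with the largest label within distance $l$. Two neighbors join different clusters only if the largest label in the union of their balls lies in the symmetric difference. On a large torus this has probability $O(1/l)$.

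Each vertex can determine its cluster from its labeled $3l$-ball. Let every cluster output the first minimizer of its internal energy, in the lexicographic order defined by the labels. Then

$$H(\sigma)\le\min H+2\sum_{\text{edges between clusters}}|J_{ij}|,$$

so the expected excess energy is $O(N/l)$.

Truncate the labels to finitely many digits. With enough digits, they are distinct in a given $(3l+1)$-ball with probability as close to one as we wish. On that event the truncation preserves their order, and the ball can be collected in $3l+1$ rounds with finitely many states. We obtain a local algorithm, with $T$ and $K$ independent of $L$, whose expected excess energy is at most $\eta N/2$. This guarantee holds for all couplings, so it survives gauge averaging.

We may assume $\eta<1/2$. Apply Theorem 2 with accuracy $\eta/\Delta$, taking for $A$ the endpoints of an edge and

$$B=2\big(2(26T^2+k)+1\big)^D.$$

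This $B$ grows polynomially in $k$, while Lemma 2(b) gives $\rho=2^{-k}$. The separation hypothesis therefore holds for some fixed $k$ and all $L>6k$. Since $\sum_{i<j}|J_{ij}|\le\Delta N/2$, the simulation adds at most $\eta N/2$ to the expected energy. ∎
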